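# Simultaneous Logarithmic and Square-Root Strong Regret in Uncontrolled Restless Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a player who repeatedly selects one of $K$ independent finite Markov chains, sees the state of that chain only, and collects a reward that depends on it. The transition probabilities are unknown, and regret is measured against the optimal dynamic policy. Tekin and Liu proved a logarithmic bound on this strong regret, assuming positive transition probabilities, a gap between optimal and suboptimal actions, and prior knowledge of an instance-dependent constant. They asked whether one algorithm can have both a logarithmic bound and an $\tilde O(\sqrt T)$ worst-case bound. We give such an algorithm, and it needs no prior knowledge. Its regret is $O(\sqrt T\log T)$ whenever the arms are ergodic, and $O(\log T)$ on a class of instances containing theirs, with explicit constants. With no gap assumption, its regret is also $O(\log T)$ on almost every instance. On the remaining instances the two goals can conflict, and we determine the trade-off up to logarithmic factors. For $0<a<1/2$, regret $T^a$ on all instances with a finite-state optimal policy costs worst-case regret $T^{1-a}$.

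## I. Introduction

An *uncontrolled restless bandit problem* (URBP) has $K$ arms, each a finite Markov chain that moves at every time step whether or not it is played. The player selects one arm per step and sees the state of that arm only. A play therefore earns a reward and also refreshes the player's information about the arm.

With known transition probabilities, this is a partially observed Markov decision process. In the learning version they are unknown, and the *strong regret* of an algorithm is its shortfall relative to the best dynamic policy that knows them.

Two kinds of guarantee are known, for different algorithms. Tekin and Liu [1, Theorem 1] obtain $O(\log T)$ regret on a fixed instance. They require positive transition probabilities, unique optimal actions with a uniform gap, and an exploration constant that exceeds an unknown function of the instance. Ortner et al. [2] obtain $\tilde O(\sqrt T)$ regret uniformly over instances with bounded mixing and hitting times. Whether a single algorithm can have both guarantees is posed as an open question in [1, Section VI-F].

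We answer this question. Theorem 1 gives one algorithm, with no tuning parameter, that has three properties.

- On every instance with ergodic arms its regret is $O(\sqrt T\log T)$. The constant is polynomial in the total number of states and in the hitting and meeting times of the arms.
- On every *stable* instance its regret is $O(\log T)$, with an explicit finite-time bound. Stable instances include those of [1] and may have zero transition probabilities. A factor exponential in $K$ that multiplies the bound of [1] is absent.
- On Lebesgue-almost every instance its regret is $O(\log T)$. No gap is assumed.

The exceptional set cannot be removed. Theorem 2 exhibits a positive two-armed instance whose optimal policy always plays the same arm. On this one instance, every algorithm with $\tilde O(\sqrt T)$ worst-case regret has regret $\tilde\Omega(\sqrt T)$. More generally, the product of the two regrets is at least of order $T/\log T$. Theorem 3 attains this trade-off up to logarithmic factors. All our results concern regret, and we make no claim about computation.

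Section II reviews earlier work and Section III sets up the problem. Section IV gives the algorithm, Section V describes the instances on which its regret is logarithmic, and Section VI analyzes it. Sections VII and VIII prove the two sides of the trade-off. Section IX concludes.

## II. Related Work

For iid rewards, Lai and Robbins [3] established the logarithmic order of instance-dependent regret, and Auer et al. [4] gave bounds that hold uniformly in time. The worst-case order is $\sqrt T$ [5]. Upper confidence bound policies attain both orders at once, up to a logarithmic factor in the worst case. For restless arms, logarithmic *weak* regret, measured against the best single arm, was obtained in [6], [7].

Strong regret is less well understood. Filippi et al. [8] treat a single two-state channel. They explore until a confidence region determines the optimal policy, and our Test 1 follows this idea. Dai et al. [9] obtain near-logarithmic regret for two or three identical two-state arms. Besides their main theorem, Tekin and Liu [1] obtain near-logarithmic regret without prior knowledge, under the same structural assumptions. Barak et al. [12] recently proved logarithmic regret against the myopic policy, given a lower bound on a gap.

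On the worst-case side, the bound of Ortner et al. [2] contains the product of the diameters of the arms. Jung et al. [10] give a square-root Bayesian bound. Wang et al. [11] give an $\tilde O(T^{2/3})$ bound with polynomial constants for birth–death arms.

For finite Markov decision processes, logarithmic regret goes back to Burnetas and Katehakis [13], whose regret decomposition we use. Boone [15] attains the optimal constant in communicating models. The algorithm UCRL2 [14] has both a logarithmic and a square-root bound, and our fallback policy adapts it, as does [2]. Its logarithmic bound depends on the gap between the best and second-best policies. A URBP has infinitely many information states, and this gap can be zero.

A product trade-off between regrets against different arms was proved by Lattimore [16]. The mechanism of our lower bound is that information and its cost are both quadratic in a small quantity, as in linear-quadratic control [17]. Section VIII selects the first plausible member of a countable list, a device of Cover [18]. Learning with countably many policies was studied by Lai and Yakowitz [19].

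## III. Problem Formulation and Preliminaries

### A. Problem Formulation and Notation

Arm $k\in\mathcal K=\{1,\dots,K\}$, where $K\ge2$, is a Markov chain on a known finite set $S^k$ with unknown transition matrix $P^k$. The arms are independent, the sets $S^k$ are disjoint, and $S=\sum_k|S^k|$. Playing an arm reveals its state $x$ and pays a known reward $r(x)\in[0,1]$. An arm with constant reward is modelled as having one state.

Let $\Xi$ be the set of all *instances* $P=(P^1,\dots,P^K)$. An instance is *ergodic* if every arm is irreducible and aperiodic. It is *positive* if its smallest entry $p_{\min}$ is positive. The true instance is always ergodic. We write $\|Q-P\|$ for the largest $l_1$ distance between corresponding rows.

A *belief* $\psi=(\psi^1,\dots,\psi^K)$ lists the laws of the current states, which are independent. Let $r_t$ be the reward at time $t$. Let $V_P(T,\psi)$ be the largest expected reward of any policy in $T$ steps from $\psi$. For a policy $\gamma$, define

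$$
R^\gamma_P(T)=\max_\psi\Big\{V_P(T,\psi)-E^\gamma_{P,\psi}\sum_{t\le T}r_t\Big\},\qquad
J^\gamma_P(T)=\min_\psi E^\gamma_{P,\psi}\sum_{t\le T}r_t. \tag{1}
$$

The first quantity is the strong regret. Both are continuous in $P$ on $\Xi$.

The letter $c$ denotes positive absolute constants. The letter $C$ denotes constants that may depend on the instance, but not on time. Both may change from line to line.

### B. The Average Reward Optimality Equation

Suppose arm $u$ is played and $y$ is observed. The next belief $\psi_{u,y}$ has component $P^u(y,\cdot)$ for arm $u$, and $\psi^kP^k$ for $k\ne u$. The average reward optimality equation (AROE) is

$$
g+h=Fh,\qquad (Fh)(\psi)=\max_u\sum_{y\in S^u}\psi^u(y)\,[r(y)+h(\psi_{u,y})]. \tag{2}
$$

Let $d_k^*(x,x')$ be the expected meeting time of two independent copies of arm $k$ started at $x$ and $x'$. Put

$$H(P)=1+\sum_k\max_{x,x'}d_k^*(x,x').$$

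This is finite for ergodic instances, and at most $1+K/p_{\min}$ for positive ones.

**Lemma 1.** *Let $H=H(P)<\infty$.*

1. *Equation (2) has a continuous solution, and every continuous solution has $\max h-\min h\le H-1$. The gain $g=g(P)$ satisfies $|V_P(T,\psi)-Tg|\le H$.*
2. *If $\|Q-P\|\le1/(2H)$, then $H(Q)\le2H$.*

*The same holds for any subset of the arms, and after adding a constant to the rewards of each arm.*

*Proof.* See Appendix A. ∎

In particular, $g$ is continuous at ergodic instances. We write $g_A$ for the gain when only the arms in $A$ may be played.

Let $\Delta_t\ge0$ be the amount by which the action at time $t$ falls short of the maximum in (2). Call $\sum(g-r_t)$ the *loss* and $\sum\Delta_t$ the *gap sum* of a time interval. By (2),

$$
\sum_{t=s}^{s'}(g-r_t)=\sum_{t=s}^{s'}\Delta_t+h(\psi_{s'+1})-h(\psi_s)+M_{s'}-M_{s-1}, \tag{3}
$$

where $M$ is a martingale with increments bounded by $H$. Hence the expected loss between two integrable stopping times is at least $-H$. Also, suppose a policy $\gamma$ is started afresh and run for $n$ steps. Given the past, its expected loss is at most $R_P^\gamma(n)+H$, and its expected gap sum is at most $R_P^\gamma(n)+2H$.

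### C. Countable Representation of the Information State

Once every arm has been played, the belief is determined by the instance and the *information state*. The latter lists the last observed state of each arm and the age of that observation.

A play has *type* $\phi=(x,\tau)$ if the selected arm $k$ was last seen in state $x$, $\tau$ steps ago. Given the past, its observation has law $P_\phi=(P^k)^\tau(x,\cdot)$. We may therefore read the observations of each type from an iid sequence drawn in advance. The empirical law $\hat p_{\phi,i}$ of the first $i$ of them satisfies [20]

$$\Pr(\|\hat p_{\phi,i}-P_\phi\|_1\ge\epsilon)\le2^Se^{-i\epsilon^2/2}.$$

We will also use the AROE of one instance under the law of another. Let $h'$ solve the AROE of $Q$. Evaluate $h'_t$ and the gap $\Delta'_t$ at the belief that $Q$ assigns to the current information state. If the observations follow $Q'$ and the play has type $\phi$, then

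$$
E[r_t+h'_{t+1}-h'_t\mid\text{past}]=g(Q)-\Delta'_t+e_t,\qquad |e_t|\le\tfrac12H(Q)\|Q'_\phi-Q_\phi\|_1. \tag{4}
$$

This holds because $r+h'$ has range at most $H(Q)$.

A *finite-state controller* is a policy with finitely many nodes, one of them initial. Each node specifies an arm and a successor node for each observation.

**Definition 1.** An instance $P$ is *$(\rho,R_0)$-stable* if some finite-state controller $\gamma$ has $R_Q^\gamma(n)\le R_0$ for all $n$ and all $Q\in\Xi$ with $\|Q-P\|\le\rho$. It is *$\rho$-stable* if this holds for some $R_0$, and *stable* if it is $\rho$-stable for some $\rho>0$.

## IV. Certified Planning with Optimistic Fallback (CPOF) Algorithm

CPOF works in epochs $m=1,2,\dots$, and throughout we write $n=2^m$. In epoch $m$ it explores until it can select a policy, and then runs that policy for $n$ steps. We describe its components first.

**Exploration rounds.** For each state $x$ of each arm, a round plays that arm until $x$ is seen, and then once more. This yields an observation of every type $(x,1)$. The conditional expected length of a round is at most $D=S(2+T_{\rm hit})$, where $T_{\rm hit}$ is the largest expected hitting time within an arm. For positive instances, $D\le3S/p_{\min}$.

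**Confidence set.** Consider the types with $\tau\le n$. Let $n_\phi$ be the number of observations of type $\phi$ so far, capped at $n$, and let $\hat p_\phi=\hat p_{\phi,n_\phi}$. With $b_m=6(S+m)$, set

$$
\mathcal C=\{Q\in\Xi:\ n_\phi\|Q_\phi-\hat p_\phi\|_1^2\le b_m\text{ for all }\phi\}. \tag{5}
$$

This set is a product over the arms. After $N\le n$ rounds, its diameter in $\|\cdot\|$ is at most $2\sqrt{b_m/N}$.

**Active arms.** Let $A$ consist of the one-state arms and the arms that took at least a fraction $1/(Km)$ of the previous exploitation phase. For $m=1$, let $A=\mathcal K$. We write $|Q-Q'|$ for the Euclidean distance between the matrices of the arms in $A$.

**Planned policy.** Take

$$
\hat P\in\arg\min_{Q\in\mathcal C}\ \max_{\phi=(x,\tau)}\frac{n_\phi}{\tau}\|Q_\phi-\hat p_\phi\|_1. \tag{6}
$$

Consider pairs $(\gamma,\ell)$ in which $\gamma$ plays only arms in $A$, $\ell$ is an affine function of their matrices, and

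$$
J^\gamma_Q(n)\ge\ell(Q)-n^2|Q-\hat P|^4\qquad\text{for all }Q\in\Xi. \tag{7}
$$

Choose a pair for which $\ell(\hat P)$ is within 1 of its supremum. Its first component is the *planned policy*. Unlike the optimal policy for $\hat P$, it is required to perform well at neighboring instances too.

**Candidates.** Let $\mathcal C^\circ$ be the set of $Q\in\mathcal C$ that agree outside $A$ with some $n^{-1/4}$-stable member of $\mathcal C$. Let $N$ be the number of rounds so far. If $\mathcal C^\circ$ is empty, the only *candidate* is the planned policy. Otherwise the candidates are the policies on $A$ with $R^\gamma_Q(n)\le N/m$ for all $Q\in\mathcal C^\circ$.

**Optimistic policy.** Let $\bar H=\sup_{Q\in\mathcal C}H(Q)$. If $\bar H=\infty$, play arbitrarily. Otherwise play each arm once and then start new counts. Update at that moment, and whenever a new count reaches a power of two, as follows.

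1. Form the set (5) from the new observations alone.
2. Among its members with $H(Q)\le\bar H$, choose one whose gain is within $1/n$ of the supremum. If there is none, choose any $Q\in\mathcal C$.
3. Until the next update, play the maximizing actions in the AROE of $Q$.

> **Algorithm CPOF.** Set $N=0$. In epoch $m=1,2,\dots$:
>
> 1. Compute $\mathcal C$.
> 2. *Test 1.* If some policy has $R^\gamma_Q(n)\le N/m$ for all $Q\in\mathcal C$, select it and go to 6.
> 3. *Test 2.* If $|Q-Q'|\le1/m$ for all $Q,Q'\in\mathcal C$, and some candidate has $R^\gamma_Q(n)\le m\sqrt n$ for all $Q\in\mathcal C$, select that candidate and go to 6.
> 4. *Fallback.* If $N\ge\sqrt n$, select the optimistic policy and go to 6.
> 5. *Explore.* Perform one round, increase $N$ by one, and go to 1.
> 6. *Exploit.* Run the selected policy afresh for $n$ steps.

If $\mathcal C$ is empty, Test 1 succeeds vacuously. Test 2 is needed only for the almost-everywhere guarantee.

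## V. Stable and Regular Instances

### A. Stable instances

**Remark 1.** The instances treated in [1, Theorem 1] are stable. There the optimal action is constant on each cell of a finite partition of the information states, so a finite-state controller implements it. The constant $C(\boldsymbol P)$ of that theorem is defined, through Lemmas 8–12 of [1], so that the AROE of any $Q$ within $S_{\max}^2/\sqrt{C(\boldsymbol P)}$ of $P$ selects the same actions. Here $S_{\max}=\max_k|S^k|$. By Lemma 1 and (3), $P$ is then $(\rho,K+4H)$-stable with

$$\rho=\min\Big\{\frac{S_{\max}^2}{2\sqrt{C(\boldsymbol P)}},\ \frac1{2H}\Big\}.$$

### B. Regular instances

Lemma 3 of [1] asserts that the uniqueness assumption holds almost everywhere. Its argument breaks ties by small perturbations, which does not by itself give a null set, and a later remark there states the claim as a conjecture. We do not use it. The following conditions allow ties and arbitrarily small gaps.

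**Definition 2.** A positive instance $P$ is *regular* if there is a set of arms $A^*$, containing the one-state arms, with the properties below. Distances $|\cdot|$ refer to the arms in $A^*$.

- **R1.** Every arm $k\in A^*$ with more than one state has $g_{\mathcal K\setminus k}(P)<g(P)$. For some $\theta>0$, adding $\theta$ to all rewards of the arms outside $A^*$ leaves the gain unchanged.
- **R2.** For each arm $k$ and all ages $(\tau_x)_{x\in S^k}$, the map $Q^k\mapsto(Q_{(x,\tau_x)})_{x\in S^k}$ has an invertible derivative at $P^k$.
- **R3.** There are a policy $\gamma^*$ on $A^*$ and an affine function $\ell^*$ of the matrices of $A^*$, with $\ell^*(P)=g(P)$, such that
$$J_Q^{\gamma^*}(n)\ge n\ell^*(Q)-C(1+n|Q-P|^2)\qquad\text{for all }Q\text{ and }n, \tag{8}$$
$$g_{A^*}(Q)\le\ell^*(Q)+C|Q-P|^2\qquad\text{for all }Q\in\Theta. \tag{9}$$
Here $\Theta$ is some set of Lebesgue density one at $P$ in the coordinates of $A^*$.

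Letting $n\to\infty$ in (8) gives $g_{A^*}(P)=g(P)$ and $g_{A^*}(Q)\ge g(P)-C|Q-P|$ near $P$.

**Lemma 2.** *For any fixed state spaces and rewards, Lebesgue-almost every instance is regular.*

*Proof.* See Appendix B. ∎

## VI. Analysis of the Regret of CPOF

Fix an ergodic instance $P$. Write $H=H(P)$ and $\Lambda=H^2S^{3/2}$, and denote CPOF by $\alpha$. We first split the regret by epochs. We then bound the loss of an arbitrary epoch, and improve that bound on regular instances.

### A. An Upper Bound on the Regret

Let $N_m$ be the number of rounds performed by the end of epoch $m$, so that $N_m\le\lceil2^{m/2}\rceil$. Let $\lambda_m$ be the expected loss of the exploitation phase of epoch $m$, given the history at its start. We always have $\lambda_m\le2^m$.

Let $\mathcal E_m$ be the event that $i\|\hat p_{\phi,i}-P_\phi\|_1^2\le b_m$ for all $i\le n$ and all types with $\tau\le n$. On $\mathcal E_m$, every set $\mathcal C$ computed in step 1 of epoch $m$ contains $P$. A union bound gives

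$$\Pr(\mathcal E_m^c)\le S2^S4^me^{-3(S+m)}\le4^{-m}.$$

**Lemma 3.** *For $T\ge2$ and $\bar m=\lceil\log_2T\rceil$,*
$$R_P^\alpha(T)\le2H+D\,E[N_{\bar m}]+\sum_{m\le\bar m}E[\lambda_m].$$

*Proof.* Epoch $\bar m$ ends at an integrable stopping time that is at least $T$. By (3), the expected loss up to $T$ exceeds the expected loss up to that time by at most $H$. Each round loses at most $D$ in conditional expectation. By Lemma 1, regret exceeds expected loss by at most $H$. ∎

### B. Bounding the Loss of an Arbitrary Epoch

**Lemma 4.** *On $\mathcal E_m$, we have $\lambda_m\le c\Lambda m2^{m/2}$.*

*Proof.* See Appendix C. ∎

### C. Bounding the Loss on Regular Instances

In this subsection $P$ is regular. The first lemma shows that an estimation error of order $n^{-1/2}$ costs the planned policy only a constant.

**Lemma 5.** *Suppose $A=A^*$ and $1/n+|\hat P-P|^2$ is small enough. Then the planned policy $\gamma$ satisfies, for all $Q$,*
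$$J_Q^\gamma(n)\ge n\ell^*(Q)-C\big(1+n|\hat P-P|^2+n|Q-P|^2\big)^2.$$

*Proof.* Put $\xi=1+n|\hat P-P|^2$, $\delta=\sqrt{\xi/n}$ and $s=n|Q-\hat P|^2$. With $C$ as in (8),

$$C(1+n|Q-P|^2)\le2C\xi+2Cs\le2C\xi+C^2+s^2.$$

So the pair $(\gamma^*,\,n\ell^*-2C\xi-C^2)$ satisfies (7). For the chosen pair $(\gamma,\ell)$, the affine function $f=\ell-n\ell^*$ therefore has $f(\hat P)\ge-C\xi$.

Next let $Q\in\Theta$ with $|Q-\hat P|\le\delta$. By (7), Lemma 1 and (9),

$$f(Q)\le ng_{A^*}(Q)+2H-n\ell^*(Q)+\xi^2\le C\xi^2.$$

Since $\Theta$ has density one at $P$, for small $\delta$ it meets every ball of radius $\delta/4$ that lies within $2\delta$ of $P$. If $\nabla f\ne0$, apply this to the ball centered at $\hat P+\frac34\delta\,\nabla f/|\nabla f|$. We obtain $Q\in\Theta$ with $|Q-\hat P|\le\delta$ and $f(Q)\ge f(\hat P)+\frac\delta2|\nabla f|$. Hence $\delta|\nabla f|\le C\xi^2$.

For arbitrary $Q$, (7) now gives

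$$J^\gamma_Q(n)\ge n\ell^*(Q)-C\xi-C\xi^{3/2}s^{1/2}-s^2.$$

The claim follows from $s\le2\xi+2n|Q-P|^2$. ∎

The second lemma shows that a phase with small loss supplies the data needed in the next epoch. For constants $\kappa\in(0,1)$ and $\tau_0$, let $\mathcal F_m$ be the event that both of the following hold in epoch $m$.

- $A=A^*$.
- For each state $x$ of each arm in $A^*$ with more than one state, some type $(x,\tau_x)$ with $\tau_x\le\tau_0$ was observed at least $\kappa n$ times in the previous exploitation phase.

**Lemma 6.** *For suitable $\kappa$ and $\tau_0$, and all $m\ge2$,*
$$\Pr(\mathcal F_m^c)\le Cm^22^{-m}\big(2H+E[\lambda_{m-1}]\big).$$

*Proof.* See Appendix D. ∎

Let $Z_m$ be the maximum of $i\|\hat p_{\phi,i}-P_\phi\|_1/\tau$ over $i\le n$ and all types with $\tau\le n$. Doob's $L^4$ inequality for each type, together with $\sum_\tau\tau^{-4}<\infty$, gives $E[Z_m^4]\le Cn^2$.

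**Lemma 7.** *For all large $m$, the following hold on $\mathcal E_m\cap\mathcal F_m$.*

1. *If Test 2 selects the policy, then $\lambda_m\le N_m/m+C(1+Z_m^2/n)^2$.*
2. *Test 2 succeeds whenever it is reached with $N\ge Cm$.*

*Proof.* Let $\mathcal B=\{Q:\|Q-P\|\le\rho\}$. Choose $\rho\le1/(2H)$ so small that all members of $\mathcal B$ are positive and the finitely many maps of R2 with ages at most $\tau_0$ are bi-Lipschitz on $\mathcal B$.

For a type $\phi$ of arm $k$, we have $\|Q_\phi-P_\phi\|_1\le\|Q^k-P^k\|/p_{\min}$. This follows by telescoping the matrix powers, since $P^k$ contracts zero-sum row vectors by the factor $1-p_{\min}$.

Apply (4) to the AROE of $P$ with the bonus $\theta$ of R1, when the observations follow $Q\in\mathcal B$. For small $\rho$, the error term is at most $\theta/2$ on arms outside $A^*$. On arms in $A^*$ it is at most $C|Q-P|$. Let $g^+$ denote the gain with bonus $\theta/2$ outside $A^*$. Averaging over time gives

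$$
g(Q)\le g^+(Q)\le g(P)+C|Q-P|\qquad(Q\in\mathcal B). \tag{10}
$$

By (5), R2 and $\mathcal F_m$, every $Q\in\mathcal C$ whose matrices in $A^*$ are within $\rho$ of those of $P$ satisfies

$$
|Q-P|\le C\sqrt{m/n}. \tag{11}
$$

*Part 1.* By the first condition of Test 2, (11) applies to all of $\mathcal C$.

Suppose $\mathcal C^\circ$ is empty. Since $P\in\mathcal C$, (6) gives $n_\phi\|\hat P_\phi-P_\phi\|_1\le2\tau Z_m$ for every type. By R2 and $\mathcal F_m$, it follows that $|\hat P-P|\le CZ_m/n$. Now apply Lemma 5 with $Q=P$.

Suppose $\mathcal C^\circ$ is not empty. Because $\mathcal C$ is a product, $\mathcal C^\circ$ contains an instance $P'$ that agrees with $P$ on $A^*$. The selected policy earns the same under $P$ and $P'$, and $V_{P'}(n,\psi)\ge ng_{A^*}(P)-H$. Hence $\lambda_m\le N_m/m+H$.

*Part 2.* If $N\ge4b_m/\rho^2$, then $\mathcal C\subset\mathcal B$. So (11) holds on $\mathcal C$, and the first condition of Test 2 is met. By (10), the second condition is met for large $m$ by any candidate with

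$$
J^\gamma_Q(n)\ge ng(P)-C\sqrt{mn}\qquad(Q\in\mathcal C). \tag{12}
$$

If $\mathcal C^\circ$ is empty, the planned policy satisfies (12) by Lemma 5.

Otherwise let $Q'\in\mathcal C$ be $n^{-1/4}$-stable, and let $U$ be the intersection of $\mathcal B$ with the ball of that radius around $Q'$. In the controller of $Q'$, choose a closed communicating class of nodes accessible from the initial node. Let $\gamma'$ be the controller started at a node of this class.

On $U$, the original controller reaches that node, jointly with any given hidden state, within a bounded time and with probability bounded below. Conditional expected losses are never below $-H$, so $\gamma'$ also has bounded regret on $U$.

By (11), $U$ contains the instance $P'$ that equals $P$ on $A^*$ and $Q'$ elsewhere. By (10), $g^+(P')\le g(P)\le g(P')$. The controller $\gamma'$ is optimal at $P'$ and visits each node of its class with positive frequency. It must therefore play only arms in $A^*$.

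This has two consequences. First, $g=g_{A^*}$ on $U$, and hence on $\mathcal C^\circ$, which these sets $U$ cover. Second, the restriction of $P$ to $A^*$ is stable. The latter is a property of $P$ alone, so a controller witnessing it can be fixed in advance. For large $m$, this controller has $J_Q(n)\ge ng_{A^*}(Q)-C$ on $\mathcal C$. It is a candidate once $N\ge Cm$, and it satisfies (12). ∎

### D. Simultaneous Regret Upper Bounds

**Theorem 1.** *Let $P$ be ergodic, and let $\Lambda=H^2S^{3/2}$. The regret of CPOF satisfies the following for all $T\ge2$.*

*(a) In all cases,*
$$R_P^\alpha(T)\le c\,(D+\Lambda\log T)\sqrt T.$$

*(b) If $P$ is $(\rho,R_0)$-stable and $B=2+S/\rho^2+R_0$, then*
$$R_P^\alpha(T)\le c\,(DB+H)\log T+c\,\Lambda B\log^2B.$$

*(c) If $P$ is regular, then $R_P^\alpha(T)\le C\log T$. In particular, this holds for Lebesgue-almost every instance.*

*Proof.* (a) By Lemma 4, $E[\lambda_m]\le c\Lambda m2^{m/2}$. Insert this and $N_m\le\lceil2^{m/2}\rceil$ into Lemma 3.

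(b) Let $N_m^*=\lceil\max\{4b_m/\rho^2,R_0m\}\rceil\le49Bm$. On $\mathcal E_m$, Test 1 succeeds as soon as $N\ge N_m^*$, because $\mathcal C$ then lies within $\rho$ of $P$. Therefore

$$E[N_m]\le N_m^*+\sum_{i\le m}2^i\Pr(\mathcal E_i^c)\le50Bm.$$

Consider an epoch with $\sqrt n\ge49Bm$, and suppose $\mathcal E_m$ holds. The fallback is not used. Also $\rho\ge n^{-1/4}$, so $P\in\mathcal C^\circ$. Whichever test succeeds, the selected policy has $R_P^\gamma(n)\le N_m/m$. Allowing for $\mathcal E_m^c$, we get $E[\lambda_m]\le50B+H+1$.

The other epochs have $2^{m/2}<49Bm$, and hence $m\le c\log B$. By Lemma 4 they contribute at most $c\Lambda B\log^2B$ in total. Now apply Lemma 3.

(c) Let $q_m=\Pr(\mathcal E_m^c\cup\mathcal F_m^c)$. By Lemma 7, on $\mathcal E_m\cap\mathcal F_m$ and for large $m$, no round is started once $N\ge Cm$, and the fallback is not used. Lemmas 4, 6 and 7 thus give

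$$
\begin{aligned}
q_m&\le Cm^22^{-m}\big(2H+E[\lambda_{m-1}]\big),\\
E[N_m]&\le Cm+2\sum_{2\le i\le m}2^{i/2}q_i,\\
E[\lambda_m]&\le C+E[N_m]/m+Cm2^{m/2}q_m.
\end{aligned}
$$

We use these inequalities twice. Starting from $E[\lambda_m]\le Cm2^{m/2}$, they give $q_m\le Cm^32^{-m/2}$, then $E[N_m]\le Cm^4$, and then $E[\lambda_m]\le Cm^4$. Starting from this last bound, they give $q_m\le Cm^62^{-m}$, then $E[N_m]\le Cm$, and then $E[\lambda_m]\le C$. Lemmas 3 and 2 complete the proof. ∎

**Remark 2.** As in [2], the bound in (a) depends on how fast the arms mix, but on no gap. It is uniform over all instances with $p_{\min}\ge p$, with a constant polynomial in $S$ and $1/p$. Parts (a) and (b), together with Remark 1, answer the question of [1]. The bound of [1] is multiplied by the number of cells in its partition, which is exponential in $K$. No such factor occurs in (b). The constant in (c) is not explicit.

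## VII. A Lower Bound on the Trade-off

We now show that the two guarantees are incompatible on some instances. Let arm 1 have one state, with reward $2/5$. Let arm 2 have states $(G,+,-)$ with rewards $(1,0,0)$. For $0\le\delta\le1/16$, let $P_\delta$ be the instance in which arm 2 has transition matrix

$$
Q_\delta=\begin{pmatrix}1/2&1/4&1/4\\ 1/4+2\delta&5/8-\delta&1/8-\delta\\ 1/4-2\delta&1/8+\delta&5/8+\delta\end{pmatrix}.
$$

All entries are at least $1/16$, so $H\le17$ on this family.

**Theorem 2.** *At $P_0$, always playing arm 1 has bounded regret. Let $\gamma$ be any algorithm, and put $W(T)=\sup_\delta R^\gamma_{P_\delta}(T)$. Then for every $T\ge2$,*
$$\big(R^\gamma_{P_0}(T)+1\big)\big(W(T)+\sqrt T\big)\ge\frac{cT}{\log T}.$$

*Proof.* Start from the uniform law, which is stationary for every $Q_\delta$. Let $v=(0,1,-1)^{\mathsf T}$ and $w=(2,-1,-1)^{\mathsf T}$. These are orthogonal eigenvectors of the symmetric matrix $Q_0$, with eigenvalues $1/2$ and $1/4$. Since $Q_\delta=Q_0+\delta vw^{\mathsf T}$,

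$$
Q_\delta^\tau=\tfrac13\mathbf 1\mathbf 1^{\mathsf T}+\tfrac12\,2^{-\tau}vv^{\mathsf T}+\tfrac16\,4^{-\tau}ww^{\mathsf T}+4\delta(2^{-\tau}-4^{-\tau})vw^{\mathsf T}. \tag{13}
$$

*Step 1: the value of a play.* Set $h_t=\frac45\,4^{-\tau}$ if arm 2 was last seen in $G$, $\tau$ steps ago, and $h_t=0$ otherwise. Set $\zeta_t=2^{-\tau}$ if the play at time $t$ has type $(\pm,\tau)$, and $\zeta_t=0$ otherwise. Let $d_t$ be the conditional mean of $r_t-\frac25+h_{t+1}-h_t$.

By (13), a play of type $(\pm,\tau)$ has

$$
d_t=-\tfrac25\zeta_t^2\pm\tfrac{48}5\,\delta(\zeta_t-\zeta_t^2). \tag{14}
$$

Every other play of arm 2 has $d_t=0$, and a play of arm 1 has $d_t=-\frac34h_t\le0$. For $\delta=0$ it follows that $g(P_0)=2/5$, which proves the first claim. With $R=R^\gamma_{P_0}(T)+1$, it also follows that

$$
E_{P_0}\sum_{t\le T}\zeta_t^2\le\tfrac52R. \tag{15}
$$

*Step 2: the gain of $P_\delta$.* Let $\delta=2^{-i}$ with $i\ge4$. Consider the policy that replays arm 2 at age 1 after seeing $G$, at age $i$ after seeing $+$, and at age $2i$ after seeing $-$. It plays arm 1 in between.

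By (14), the play after $+$ has $d_t\ge8\delta^2$, and the play after $-$ has $d_t\ge-\delta^2$. All other plays have $d_t=0$. By (13), each play after $+$ or $-$ finds the state $+$ with probability at least $1/4$.

Cut time at the observations of $+$ or $-$. Each resulting interval after the first has expected excess at least $\frac14\cdot8\delta^2-\frac34\delta^2\ge\delta^2$, and expected length at most $2i+2$. Therefore

$$
g(P_\delta)-\tfrac25\ge\frac{\delta^2}{2i+2}. \tag{16}
$$

*Step 3: change of measure.* Only plays of type $(\pm,\tau)$ distinguish $P_0$ from $P_\delta$. By (13) and the chi-square bound, such a play contributes at most $16\cdot6\cdot(4\delta\zeta_t)^2$ to the Kullback–Leibler divergence. By (15), the divergence between the laws of the histories is at most $3840\delta^2R$.

Take the largest $\delta=2^{-i}$ with $3840\delta^2R\le1/8$. The event $\sum_{t\le T}\zeta_t^2\le10R$ has probability at least $3/4$ under $P_0$. By Pinsker's inequality, it has probability at least $1/2$ under $P_\delta$.

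Let $\sigma$ be the first time at which the running sum exceeds $10R$, capped at $T$. Then $E_{P_\delta}[\sigma]\ge T/2$. By (14) and the Cauchy–Schwarz inequality,

$$\sum_{t\le\sigma}d_t\le10\delta\sqrt{11RT}\le\sqrt T.$$

The expected loss after $\sigma$ is at least $-H$, so (16) yields

$$W(T)\ge\frac{\delta^2T}{4i+4}-\sqrt T-34.$$

Finally, $\delta^2\ge c/R$, and $i=O(\log T)$ because $R\le T+1$. ∎

## VIII. CPOF with a List of Preferred Policies

Fix a countable family of policies, for example all finite-state controllers. Call an ergodic instance *covered* if some member of the family has bounded regret on it. In the example, $P_0$ is covered. For $a<1/2$, Theorem 2 then shows that regret $\tilde O(T^a)$ on covered instances forces worst-case regret $\tilde\Omega(T^{1-a})$. We now attain this pair of rates.

List the family as $\gamma_1,\gamma_2,\dots$, with each member repeated infinitely often. The sets

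$$\mathcal D_j=\{Q\in\Xi:\ R_Q^{\gamma_j}(T)\le j\text{ for all }T\}$$

are closed, and each covered instance lies in one of them. Fix $0<a\le1/2$. Epoch $m$, with $n=2^m$, now has four steps.

1. Bring the number of rounds up to $\lceil n^a\rceil$ and compute $\mathcal C$. Let $j$ be the least index with $\mathcal D_j\cap\mathcal C\ne\emptyset$, or $j=1$ if there is none.
2. Run a fresh copy of CPOF for $n_1=\lceil n^{2a}\rceil$ steps. Let $\hat g$ be its average reward.
3. Run $\gamma_j$ for $n$ steps, but interrupt it if its running sum of $\hat g-r_t$ exceeds $mn^{1-a}$.
4. If it was interrupted, run a fresh copy of CPOF for $n$ steps.

**Theorem 3.** *For $T\ge2$, this algorithm has regret at most $c(D+\Lambda\log T)T^{1-a}$ on every ergodic instance. Its regret is $O(T^a\log T)$ on every covered instance.*

*Proof.* As in Lemma 3, it suffices to bound the expected loss of each epoch and sum over $m\le\lceil\log_2T\rceil$. By Theorem 1(a), steps 1 and 2 lose at most $c(D+\Lambda m)n^a$, and step 4 loses at most $c(D+\Lambda m)\sqrt n$.

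The loss of step 3 is at most $mn^{1-a}+1+n(g-\hat g)^+$. By (3),

$$E(g-\hat g)^+\le\frac{R_P^\alpha(n_1)+3H+H\sqrt{n_1}}{n_1}\le c(D+\Lambda m)n^{-a}.$$

This proves the first claim.

Let $P$ be covered, and let $j^*$ be the least index with $P\in\mathcal D_{j^*}$. The earlier sets have positive distance from $P$, and the diameter of $\mathcal C$ tends to zero. So $j=j^*$ on $\mathcal E_m$ for all large $m$. When $j=j^*$, step 3 has expected gap sum at most $j^*+2H$, and hence bounded expected loss.

By (3) and the maximal Azuma inequality, two bounds hold outside an event of probability $O(e^{-2m})$. First, $n(\hat g-g)\le C\sqrt m\,n^{1-a}$. Second, the martingale of step 3 stays below $C\sqrt{mn}$. For large $m$, an interruption then requires a gap sum of at least $n^{1-a}$. By Markov's inequality this has probability $O(n^{a-1})$. Step 4 therefore loses $O(n^a)$ in expectation, and the whole epoch loses $O(mn^a)$. ∎

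## IX. Conclusion

One algorithm, with no prior knowledge, has square-root worst-case strong regret up to a logarithmic factor, and logarithmic strong regret on all stable instances and on almost every instance. On the remaining instances the two goals can conflict. For instances with a finite-state optimal policy, the optimal pairs of exponents are $(a,1-a)$. We have not found an explicit constant in Theorem 1(c) or an efficient implementation, and logarithmic factors remain between Theorems 2 and 3.

## Appendix A: Proof of Lemma 1

Let $d=(d_k)$ be symmetric nonnegative costs on $S^k\times S^k$ that vanish on the diagonal. Define $W_d(\psi,\psi')=\sum_k\min E\,d_k(x_k,x_k')$, where each minimum is over couplings of $\psi^k$ and $\psi'^k$. Define

$$(\Pi d)_k(x,x')=\mathbf 1\{x\ne x'\}\Big(1+\sum_{y,y'}P^k(x,y)P^k(x',y')\,d_k(y,y')\Big).$$

Then $\Pi d^*=d^*$, and $\Pi^id\to d^*$ for every $d$. We claim that

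$$
|v(\psi)-v(\psi')|\le\epsilon+W_d\ \text{ for all }\psi,\psi'
\quad\Longrightarrow\quad
|Fv(\psi)-Fv(\psi')|\le\epsilon+W_{\Pi d}\ \text{ for all }\psi,\psi'. \tag{17}
$$

Fix an action $u$, and take couplings $(x_k,x'_k)$ that are optimal for $\Pi d$. Use $(x_u,x_u')$ as the pair of observations. The rewards then differ by at most $\mathbf 1\{x_u\ne x'_u\}$. Couple the next beliefs by moving equal pairs together and unequal pairs independently. This gives the bound for action $u$, and taking the maximum over $u$ preserves it.

Fix a belief $\psi_0$. The functions with $v(\psi_0)=0$ and $|v(\psi)-v(\psi')|\le W_{d^*}(\psi,\psi')$ form a compact convex set in the supremum norm. By (17), the continuous map $v\mapsto Fv-Fv(\psi_0)$ preserves this set. Schauder's fixed point theorem gives a solution of (2).

Now let $h$ be any continuous solution, and let $\epsilon>0$. By uniform continuity, $h$ satisfies the hypothesis of (17) for some $d$. Since $F^ih=h+ig$, iterating (17) bounds the range of $h$ by $\epsilon+H-1$. Let $\epsilon\to0$. Comparing $V_P(T,\cdot)=F^T0$ with $F^Th$ completes part 1.

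For part 2, the product kernels of $P^k$ and $Q^k$ differ by at most $\|Q-P\|$ in total variation. Off the diagonal, the operator $\Pi_Q$ of $Q$ therefore satisfies

$$\Pi_Q(2d^*)\le1+2(d^*-1)+2H\|Q-P\|\le2d^*.$$

The meeting times of $Q$ equal $\lim_i\Pi_Q^i0$, so they are at most $2d^*$.

The only property of the rewards used above is that they differ by at most 1 within each arm. ∎

## Appendix B: Proof of Lemma 2

It suffices to consider positive instances. Let $A^*$ consist of the one-state arms and the arms $k$ with $g_{\mathcal K\setminus k}(P)<g(P)$.

**R1.** Fix an arm $k$ with more than one state. Let $Y_k$ be the set of positive instances at which $g_{\mathcal K\setminus k}=g$, but every positive bonus on arm $k$ increases the gain. This is a Borel set, because gains are continuous. We show that it is null. The idea is to deform arm $k$ so that it becomes both more rewarding and more informative in the sense of Blackwell [21].

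Let $x^*$ be a state of arm $k$ with the largest reward. Put

$$G_t=e^{-t}I+(1-e^{-t})\mathbf 1e_{x^*}^{\mathsf T}.$$

These matrices form a group, and $G_t$ is stochastic for $t\ge0$. Let $\Phi_t$ replace $P^k$ by $G_{-t}P^kG_t$. This is a group of invertible affine maps on tuples of matrices with unit row sums.

Suppose $t>0$, and both $P$ and $P'=\Phi_tP$ are positive instances. Let $\tilde V$ be the optimal value of $P$ when arm $k$ has rewards $G_tr$. Showing only the belief of arm $k$, we claim that

$$V_{P'}(i,\psi^kG_t)\ge\tilde V(i,\psi^k)\qquad\text{for all }i.$$

We use induction and the identity $G_tP'^k=P^kG_t$. When another arm is played, this identity preserves the relation between the two beliefs. When arm $k$ is played, convexity of the value in the belief of arm $k$ gives, for each $y$,

$$\sum_{y'}G_t(y,y')\big[r(y')+V_{P'}(i-1,P'^k(y',\cdot))\big]\ge(G_tr)(y)+V_{P'}(i-1,P^k(y,\cdot)G_t).$$

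Averaging over $y\sim\psi^k$ completes the induction.

The vector $G_tr-r=(1-e^{-t})(r(x^*)-r)$ is nonnegative and nonzero. Since $P$ is positive, it adds at least a fixed positive amount to the conditional mean of every play of arm $k$ after time 1. If $P\in Y_k$, it follows that

$$g(P')>g(P)=g_{\mathcal K\setminus k}(P'),$$

so $P'\notin Y_k$. The uncountably many sets $\Phi_tY_k$ are therefore disjoint, which forces $Y_k$ to be null.

Outside $\bigcup_kY_k$, each arm not in $A^*$ admits a positive bonus that leaves the gain unchanged. The gain is convex and nondecreasing in the rewards. Hence a small common bonus on all these arms also leaves it unchanged.

**R2.** The map in R2 is a polynomial map on matrices with unit row sums. At the identity matrix, its derivative multiplies row $x$ by $\tau_x$. Its Jacobian is thus a nonzero polynomial and vanishes only on a null set. There are countably many choices of ages.

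**R3, inequality (8).** Fix any positive $P$ and any nonempty set of arms $A$. We prove (8) for $A$, with $\ell^*(P)=g_A(P)$.

Choose a minimal nonempty $A'\subset A$ with $g_{A'}(P)=g_A(P)$. Let $\mu$ be a stationary policy on the information states of $A'$ that attains the maximum in the AROE of $A'$.

Suppose $|A'|\ge2$ and $k\in A'$. From any information state, let $\nu$ be the number of steps before $\mu$ first plays $k$, truncated at an arbitrary level. Applying (3) to $A'$ and to $A'\setminus k$ gives

$$g_{A'}E[\nu]-H\le E\sum_{t\le\nu}r_t\le g_{A'\setminus k}E[\nu]+H.$$

By minimality of $A'$, this bounds $E[\nu]$ uniformly. So there is $t_0$ such that, from every state, all arms of $A'$ are played within $t_0$ steps with probability at least $1/2$. This is trivially true when $|A'|=1$.

The finite set of states with all ages at most $t_0$ is therefore visited infinitely often, and it contains a recurrent state $z$. Each of its states that is accessible from $z$ leads back to $z$ within a bounded time with positive probability. Hence the return time $\sigma$ to $z$ has an exponential tail.

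Let $\gamma^*$ first reach $z$ and then follow $\mu$. To reach $z$, it repeats a fixed block of plays that produces the ages of $z$, until the observed states also match. This takes bounded expected time, uniformly for $Q$ near $P$.

The probability of a path of length $t$ from $z$ is a product of factors $Q_\phi(y)$, whose ages sum to at most $K(t+t_0)$. Suppose $Q$ is complex, with $|Q^k(x,y)|\le(1+\eta)P^k(x,y)$ for all entries. Then this product has modulus at most $(1+\eta)^{K(t+t_0)}$ times its value at $P$.

For small $\eta$, the tail of $\sigma$ thus stays uniformly exponential near $P$. The series for the expected length and the expected reward of a cycle also converge uniformly on a complex neighborhood of $P$. Their ratio $\tilde g(Q)$ is therefore analytic near $P$, and $\tilde g(P)=g_A(P)$.

Lorden's inequality [22] bounds the expected overshoot of a renewal process by $E[\sigma^2]/E[\sigma]$. Together with Wald's identity, it gives $J_Q^{\gamma^*}(n)\ge n\tilde g(Q)-C$ near $P$. Taking $\ell^*$ to be the tangent of $\tilde g$ at $P$ proves (8) near $P$. Enlarging $C$ extends it to all $Q$, because $J\ge0$.

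Apply this construction with $A=\mathcal K$. It yields an optimal policy that plays every arm of $A'$ with positive frequency. Under R1 this forces $A'\subset A^*$. Hence $g_{A^*}(P)=g(P)$, as R3 requires.

**R3, inequality (9).** Fix $A$ again, and work in the open convex set of positive matrices for the arms in $A$. For $j\ge1$, let $f_j$ be the supremum of the affine functions lying below $g_A(Q)+j|Q|^2$. Let $\Theta_j$ be the set where $f_j(Q)=g_A(Q)+j|Q|^2$.

By (8), for each $P$ and all large $j$, the affine function $\ell^*(Q)-j|Q-P|^2+j|Q|^2$ lies below $g_A(Q)+j|Q|^2$ and touches it at $P$. Thus $P\in\Theta_j$, and this affine function supports $f_j$ at $P$.

We use two classical results [23]. By Alexandrov's theorem, a convex function has a second-order Taylor expansion at almost every point. By Lebesgue's theorem, almost every point of a measurable set is a point of density one. For almost every $P$, both conclusions hold for all $j$ with $P\in\Theta_j$.

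At such a point, $f_j$ exceeds its supporting affine function by at most $C|Q-P|^2$ near $P$. This is (9), with $\Theta$ the part of $\Theta_j$ near $P$. There are finitely many sets $A$, and Fubini's theorem lifts each exceptional set to a null subset of $\Xi$. ∎

## Appendix C: Proof of Lemma 4

On $\mathcal E_m$ we have $P\in\mathcal C$. A policy selected by either test therefore has $\lambda_m\le2m\sqrt n+H$.

Suppose the fallback is used. If $\sqrt n<16H^2b_m$, then $\lambda_m\le n\le16H^2b_m\sqrt n$, which suffices. Otherwise $\mathcal C$ has diameter at most $1/(2H)$, and Lemma 1 gives $H\le\bar H\le2H$.

Let $n'_\phi$ be the final counts of the optimistic policy. The ages of the plays of one arm sum to at most $n$. By the Cauchy–Schwarz inequality,

$$\sum_\phi\sqrt{n'_\phi}\le\Big(\sum_\phi\tau n'_\phi\Big)^{1/2}\Big(\sum_{\tau\le n}\frac S\tau\Big)^{1/2}\le S\sqrt{2mn}=:Y.$$

Since $1+\log_2x\le2\sqrt x$ for $x\ge1$, there are at most $1+2Y$ updates.

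Except with conditional probability $4^{-m}$, all the new confidence sets contain $P$. In that case every chosen $Q$ has $g(Q)\ge g(P)-1/n$. Moreover, at the $i$th play of type $\phi$,

$$\|Q_\phi-P_\phi\|_1\le2\sqrt{2b_m/i}.$$

This is trivial for $i=1$. For $i\ge2$, it holds because the count at the last update was at least $i/2$.

Sum (4), with $\Delta'_t=0$, over each interval between updates. We obtain

$$\lambda_m\le K+1+\bar H(1+2Y)+2\bar H\sqrt{2b_m}\,Y+3\bar Hn4^{-m}\le cHS^{3/2}m\sqrt n.\qquad∎$$

## Appendix D: Proof of Lemma 6

We may assume that $m$ is large. Consider the previous exploitation phase, which has $n/2$ steps. Let $L$ be its loss, $\Sigma$ its gap sum, and $\nu_k$ its number of plays of arm $k$. Below, each symbol $M$ denotes a sum of $n/2$ bounded martingale differences. By (3),

$$L\le\Sigma+H+M,\qquad E[\Sigma]\le E[\lambda_{m-1}]+H.$$

The AROE with the bonus of R1 gives

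$$\theta\sum_{k\notin A^*}\nu_k\le L+H+M'.$$

Let $k\in A^*$ have more than one state, and let $h'$ solve the AROE of $\mathcal K\setminus k$. When arm $k$ is played, $r_t+h'_{t+1}-h'_t\le H$. At all other times, its conditional mean is at most $g_{\mathcal K\setminus k}$. Hence

$$H\nu_k\ge\tfrac n2\,(g-g_{\mathcal K\setminus k})-L-H-M_k.$$

By positivity, each state $x\in S^k$ is observed at least $p_{\min}\nu_k-M_x$ times.

Fix a small $\epsilon>0$. By the inequalities of Markov and Chebyshev, $\Sigma$ and the absolute values of all these martingale sums are at most $\epsilon n/m$, except with the probability stated in the lemma. On that event the two preceding displays give $A=A^*$. Each such state $x$ is also observed at least $\kappa_1n$ times, for some constant $\kappa_1>0$.

Every observation of $x$, except possibly the last, is followed within the phase by a play of some type $(x,\tau)$. The ages of these plays sum to at most $n$, so at most $n/\tau_0$ of them exceed $\tau_0$. Take $\tau_0=\lceil4/\kappa_1\rceil$. Then some type $(x,\tau)$ with $\tau\le\tau_0$ occurs at least $\kappa_1n/(2\tau_0)$ times. ∎
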